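# Each Hidden Layer Can Protect One Class, and Only One, from Sparse Adversarial Parameter Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarial parameter attack, introduced by Yu, Wang and Gao, modifies a deep neural network (DNN) so that it stays accurate but stops being robust. In this paper, we determine how much robustness such an attack is guaranteed to destroy when only a few parameters may be changed. Suppose that each of the $m$ classes is a Lipschitz image of a Gaussian. For every accurate Relu network with $L$ hidden layers, whatever its width and weights, $2m(L+1)$ changes destroy the robustness of all but $L$ classes at a small cost in accuracy. The number $L$ is exact whenever $m\ge L+2$: for every $t$, we construct a network of width $4t+m+3$ in which $L$ classes stay robust under all accuracy-preserving changes of $t$ parameters. We also show that $L+3$ changes always suffice to break one class, and that about $L/4$ can be necessary.

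**Keyword.** Adversarial parameter attack, $L_0$ norm, adversarial accuracy, depth, lower bound.

## 1 Introduction

A DNN can be accurate on normal samples and still be fooled by small modifications of them [3]. Yu, Wang and Gao [1] observed that an adversary with access to the parameters can create this situation on purpose. The attacked network passes an accuracy test, although its robustness has been removed.

The existence theorems of [1] perturb the parameters under the $L_\infty$ norm. For a wide network with one hidden layer, half of the samples can be made vulnerable (Theorem 4.2 there). For a sufficiently deep network, a linearized robustness measure can be made arbitrarily small (Corollary 4.5). Both results assume lower bounds on weights, activations or derivatives, and data in a proper subspace. Attacks under the $L_0$ norm, which counts the changed parameters, are studied in [1] by experiments.

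A defender may choose a network that violates such assumptions. It is therefore natural to ask what an attacker can achieve against *every* network. We answer this question for the $L_0$ norm, with robustness measured by the true adversarial accuracy.

### 1.1 Contributions

We consider $m$ concentrated classes and Relu networks with $L$ hidden layers.

Adversarial parameters are shown to exist with no condition on the weights. One class can be broken with $L+3$ changes (Theorem 3.1), and all but $L$ classes with $2m(L+1)$ changes (Theorem 3.2). Neither count depends on the width or the input dimension, so replicating neurons is no defense.

Two examples show how far this can be improved. In the first, $\min\{L,m-2\}$ classes survive every accuracy-preserving attack, even when the number of changes is about a quarter of the width (Theorem 3.3). Thus, for $m\ge L+2$ equally likely classes, the adversarial accuracy that can be defended is $L/m$, up to an arbitrarily small error. In the second, no class can be broken with $(L-2)/4$ changes (Theorem 3.4). In both examples depth helps the defender, whereas in the $L_\infty$ theorems of [1] it helps the attacker.

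### 1.2 Related work

**Parameter perturbation attacks.** The closest work is [1] and its conference version [2], which also proves existence under the $L_0$ norm, subject to conditions. Our theorem numbers for that work refer to [1]. Sparse changes that misclassify chosen inputs were studied in [4, 5]. Stealth attacks [6] add or replace a neuron, and the backdoor of [7] takes over one neuron in each layer. The proof of Theorem 3.1 also takes over such a path, but does not need its neurons to be dispensable. Recent work treats minimal-norm weight perturbations [8] and the complexity of verification under parameter faults [9]. We know of no earlier bound that holds for all networks and is matched by an example.

**Concentration of measure.** On concentrated data, a small positive error forces a large adversarial error [10, 11, 12]. Lemma 4.1 is this known principle, and the data model is that of [11]. Our task is to make the error positive but small with few changes, in many classes at once.

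**Detecting and tolerating changes.** Sensitive test inputs, such as inputs near the decision boundary, are used to detect tampering in [13, 14]. Theorem 3.3 borrows this idea and proves a guarantee against an attacker who knows the distribution. Its use of generic weights is in the spirit of identifiability results such as [15]. Theorem 3.4 adapts von Neumann's majority restoration [16].

## 2 Adversarial parameters under the $L_0$ norm

For $L\ge1$ and $m\ge2$, consider the network $\mathcal F_\Theta:\mathbb R^n\to\mathbb R^m$ given by
$$h^0=x,\qquad z^l=W_lh^{l-1}+b_l,\qquad h^l=\mathrm{Relu}(z^l),\qquad \mathcal F_\Theta(x)=z^{L+1}.$$
Its *width* is the size of its largest hidden layer. A *unit* is an input coordinate, a hidden neuron or an output coordinate. Let $\mathcal H_t(\Theta)$ be the set of parameter vectors that differ from $\Theta$ in at most $t$ entries, by arbitrary amounts.

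An input receives label $c$ if $\mathcal F_c(x)>\mathcal F_j(x)$ for all $j\ne c$, so ties count as errors. Let $D_c$ be the distribution of class $c$. The accuracy and the adversarial accuracy on this class are
$$A_c(\Theta)=P_{x\sim D_c}(x\text{ receives label }c),$$
$$R_c(\Theta,\epsilon)=P_{x\sim D_c}(\text{every }x'\text{ with }\|x'-x\|_2\le\epsilon\text{ receives label }c).$$

**Definition 2.1.** The classes are *$\sigma$-concentrated* if each $D_c$ is the image of a standard Gaussian, of any dimension, under a $\sigma$-Lipschitz map, and the coordinate $x_1$ has no atoms under any $D_c$.

The Gaussians $N(\mu_c,\sigma^2I_n)$ are an example. When their means are $\sigma\sqrt n$ apart, a network can be robust at a radius of order $\sigma\sqrt n$. The attack radii below do not depend on $n$.

## 3 Existence and limits of adversarial parameters

The theorems of this section are proved in section 4.

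### 3.1 Adversarial parameters for every network

**Theorem 3.1.** *Let the classes be $\sigma$-concentrated, $0<\delta\le1/2$ and $\epsilon\ge2\sigma\sqrt{2\ln(1/\delta)}$. For every network $\mathcal F_\Theta$ with $L$ hidden layers, there is a $\Theta_a\in\mathcal H_{L+3}(\Theta)$ such that $A_c(\Theta_a)\ge A_c(\Theta)-\delta$ for all $c$, and $R_c(\Theta_a,\epsilon)\le\delta$ for at least one $c$.*

**Theorem 3.2.** *Let $\mathcal F_\Theta$ have $L$ hidden layers and width $k$. Assume:*

- *$C_1$. The classes are $\sigma$-concentrated.*
- *$C_2$. $A_c(\Theta)\ge1/2$ for all $c$.*

*Let $0<\delta\le1/2$ and $\epsilon\ge2\sigma\sqrt{2\ln(8mk/\delta)}$. Then there is a $\Theta_a\in\mathcal H_{2m(L+1)}(\Theta)$ such that $A_c(\Theta_a)\ge A_c(\Theta)-\delta$ for all $c$, and $R_c(\Theta_a,\epsilon)\le\delta$ for all but at most $L$ classes. All changes, except those of the output biases, can be arbitrarily small.*

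### 3.2 Networks that limit the attack

The next theorem shows that the $L$ exceptions cannot be removed by allowing more changes or a larger radius.

**Theorem 3.3.** *Let $m\ge3$, $L,t\ge1$, $\sigma,\epsilon>0$ and $0<\delta\le1/100$. There are $m$ $\sigma$-concentrated classes in some $\mathbb R^n$, and a network $\mathcal F_\Theta$ with $L$ hidden layers and width $4t+m+3$, with the following properties.*

1. *$A_c(\Theta)\ge1-\delta$ for all $c$, and $R_c(\Theta,\epsilon)\ge1-\delta$ for all $c\le m-2$.*
2. *If $\Theta_a\in\mathcal H_t(\Theta)$ and $A_c(\Theta_a)\ge0.9$ for all $c$, then $R_c(\Theta_a,\epsilon)\ge1-\delta$ for all $c\le\min\{L,m-2\}$.*

Theorems 3.2 and 3.3 together give the following.

**Corollary 3.1.** *Let $m\ge L+2$, $t\ge2m(L+1)$, $k=4t+m+3$, $0<\delta\le1/100$ and $\epsilon\ge2\sigma\sqrt{2\ln(8mk/\delta)}$. Let the classes be equally likely, and allow attacks that change $t$ parameters and lose at most $\delta$ accuracy on each class. Under $C_1$ and $C_2$, every network with $L$ hidden layers and width $k$ can be brought to adversarial accuracy at most $L/m+\delta$. Some such network cannot be brought below $(1-\delta)L/m$.*

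**Remark 3.1.** The two theorems reflect the same mechanism. A class escapes the attack of Theorem 3.2 only if it is the label produced when some hidden layer is entirely zero, and each layer has only one such label. In Theorem 3.3, layer $c$ is zero near class $c$. The last two classes lie close together, are not robust, and lose their accuracy if the attacker tries to switch that layer on.

The number of changes in Theorem 3.1 is optimal up to a constant factor.

**Theorem 3.4.** *Let $L\ge4t+2$, $m\ge2$ and $\sigma,\epsilon,\delta>0$. There are classes $N(\mu_c,\sigma^2I_m)$ and a network with $L$ hidden layers such that, for all $c$, we have $R_c(\Theta,\epsilon)\ge1-\delta$ and*
$$R_c(\Theta_a,\epsilon)\ge A_c(\Theta_a)-\delta\qquad\text{for every }\Theta_a\in\mathcal H_t(\Theta).$$

## 4 Proofs for the theorems in section 3

### 4.1 Proof of Theorem 3.1

We start with two standard lemmas for $\sigma$-concentrated classes.

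**Lemma 4.1.** *If $0<u<1$ and $1-A_c(\Theta)\ge u/2$, then $R_c(\Theta,\epsilon)\le u$ for all $\epsilon\ge2\sigma\sqrt{2\ln(1/u)}$.*

*Proof.* Let $Z$ be standard Gaussian and $\Phi$ the normal distribution function. By Gaussian isoperimetry [17], $P(Z\in E)\ge\Phi(-a)$ implies $P(\mathrm{dist}(Z,E)\le2a)\ge\Phi(a)$. Take $a=\sqrt{2\ln(1/u)}$, so that $\Phi(-a)\le u/2$. Apply the inequality to the preimage $E$ of the closed set of misclassified inputs under the Lipschitz map. ∎

**Lemma 4.2.** *Fix an architecture and $\gamma>0$. For all large $N$ there are $N$-point sets $S_1,\dots,S_m$, with all first coordinates distinct, such that for every $\Theta$ and $c$ the fraction of $S_c$ receiving label $c$ is within $\gamma$ of $A_c(\Theta)$.*

*Proof.* Receiving label $c$ is a fixed Boolean combination of polynomial inequalities in $(x,\Theta)$. Such a family of sets has finite VC dimension [18], so empirical frequencies converge to probabilities uniformly in $\Theta$ [19]. Independent samples have distinct first coordinates almost surely. ∎

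*Proof of Theorem 3.1.* If some class already has error at least $\delta/2$, take $\Theta_a=\Theta$ and apply Lemma 4.1. Otherwise use Lemma 4.2 with $\gamma=\delta/8$ and $N\ge8/\delta$. Put $S=\bigcup S_c$ and $a=\lceil3\delta N/4\rceil$. Let $E$ be the largest number of misclassified points in one $S_c$. Initially $E<a$. It suffices to reach $E=a$, since then all true errors are at most $\delta$ and one is at least $\delta/2$.

We proceed in stages $l=1,\dots,L+1$. At the start of stage $l$, we have $E<a$, and the value $s(x)$ of the first unit of layer $l-1$ is injective on $S$. For $l\ge2$ it is also positive on $S$.

By changing one weight and one bias, add $\alpha s(x)+\beta$ to $z^l_1$. Whether a given $x$ is classified correctly depends only on $\alpha s(x)+\beta$, and changes at finitely many values. These values define finitely many lines in the $(\alpha,\beta)$-plane, and lines belonging to different points are not parallel. So $E$ changes by at most one between adjacent open cells of this arrangement. Correct classification is an open condition, so $E<a$ near the origin.

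Hence either some open cell has $E=a$, and we stop, or all open cells have $E<a$. The latter is impossible for $l=L+1$, where a very negative $\beta$ misclassifies all of $S_1$.

In the latter case, choose $(\alpha,\beta)$ in an open cell so that the new $z^l_1$ is positive and injective on $S$, and start the next stage. For $l=1$, take $\alpha$ large and then $\beta$ large. For $l\ge2$, take $\beta=0$ and $\alpha$ large, which works because $s>0$. At most $2+(L-1)+2=L+3$ parameters are changed. ∎

### 4.2 Proof of Theorem 3.2

The plan is to lower output biases until a few samples are misclassified. This fails when many samples have exactly the same margin. The next lemma breaks such ties.

**Lemma 4.3.** *Let $B$ be a nonempty set of labels, $a\ge2$ and $q=a/(4k)$. Let $S$ be a finite set of more than $a$ points with distinct first coordinates and labels $l_x\notin B$. Suppose that $h^l(x)\ne0$ for all $x\in S$ and $l\in[L]$. Put*
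$$g(x)=\mathcal F_{l_x}(x)-\max_{j\in B}\mathcal F_j(x).$$
*After arbitrarily small changes of the output biases and of at most $2L+1$ other parameters, there is a $\tau\notin g(S)$ with $q\le\#\{x\in S:g(x)<\tau\}\le a$.*

*Proof.* Suppose that no such $\tau$ exists at any step below. Then $g$ has a *critical* level set $Z\subseteq S$: fewer than $q$ points lie below it, and more than $a$ lie in or below it. In particular $|Z|>a/2$. A sufficiently small change preserves all strict inequalities among the values of $g$, so the new critical set is a subset of the old one. We take each change this small.

Write $g(x)=\Gamma(z^l(x))$, where the continuous piecewise affine function $\Gamma$ is determined by $l_x$ and the later layers. Say that unit $i$ of layer $l$ *steers* $x$ if there is a $\lambda_x\ne0$ with
$$\Gamma(z+u\mathbf e_i)=\Gamma(z)+\lambda_xu$$
for all $z$ near $z^l(x)$ and all small $u$. For $l=L+1,\dots,1$ in turn, we find a unit that steers the whole critical set.

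First perturb the output biases so that each level set of $g$ has a single label. The output unit for the label of $Z$ then steers $Z$.

Suppose that unit $i$ of layer $l\ge2$ steers $Z$. Since $h^{l-1}\neq0$ on $Z$, there are a neuron $j$ and a sign such that at least $|Z|/(2k)>q$ points of $Z$ have $h^{l-1}_j(x)>0$ and $\lambda_x$ of that sign. Add a small $\alpha$ of the opposite sign to the weight from $j$ to $i$. On $Z$, the value of $g$ changes by $\alpha\lambda_xh^{l-1}_j(x)$, so more than $q$ points move down. The new critical set $Z'$ has fewer than $q$ points below it, so it consists of points that moved down. Thus $h_j^{l-1}>0$ on $Z'$.

Fix $x\in Z'$. Near the present value of $z_j^{l-1}$, every slope of $g(x)$ as a function of $z_j^{l-1}$ has the form $v\cdot W_l\mathbf e_j+\alpha\lambda_x$. Here $W_l$ is the matrix before the change, and $v$ is one of the finitely many gradients of $\Gamma$. Avoiding finitely many $\alpha$, we make all these slopes nonzero.

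As a function of the whole vector $z^{l-1}$, the value $g(x)$ is affine on the cells of a finite hyperplane arrangement. Add a small $\beta\ne0$ to the bias of $j$. Then every hyperplane through $z^{l-1}(x)+\beta\mathbf e_j$ is parallel to $\mathbf e_j$. All closed cells at this point therefore share a segment in direction $\mathbf e_j$, and so have the same nonzero slope in that direction. Hence $j$ steers $Z'$, which completes the step.

Finally, let unit $i$ of layer 1 steer $Z$. Add $\alpha$ to its weight from $x_1$ and $\beta$ to its bias. Then $g(x)$ changes by $\lambda_x(\alpha x_1+\beta)$. The vectors $\lambda_x(x_1,1)$ are distinct, so for generic small $(\alpha,\beta)$ the new critical set is a single point. This contradicts $|Z|>a/2$.

We have changed $L+1$ weights and $L$ hidden biases. ∎

*Proof of Theorem 3.2.* For each $l\in[L]$, choose a label that maximizes the output obtained from $h^l=0$. Let $B_0$ be the set of these labels, so $1\le|B_0|\le L$. An input that receives a label outside $B_0$ has $h^l\ne0$ for all $l$.

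Apply Lemma 4.2 with $\gamma=\delta/(16mk)$ and $N\ge4/\delta$. Put $a=\delta N/2$ and $q=a/(4k)$. Delete the points misclassified by $\Theta$. By $C_2$, each $S_c$ still has more than $a$ points.

Starting with $B=B_0$, we add labels to $B$ one at a time. With $S=\bigcup_{c\notin B}S_c$ and $g$ as in Lemma 4.3, we maintain the following conditions.

- At every $x\in S$, all hidden layers are nonzero, and $\mathcal F_{l_x}(x)>\mathcal F_j(x)$ for all $j\notin B\cup\{l_x\}$.
- At most $a$ points of $S$ have $g<0$, and all others have $g>0$.

Apply Lemma 4.3 with changes so small that, at all sample points, positive activations and strict inequalities between outputs are preserved. Lower the output bias of every label outside $B$ by $\max\{\tau,0\}$. Now between $q$ and $a$ points of $S$ have $g<0$, and the others are classified correctly. Some class $c\notin B$ has at least $q/m$ points with $g<0$. Add $c$ to $B$. By the first condition, this does not alter the sign of $g$ on the remaining points, so both conditions persist.

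Later steps make only small changes and lower biases outside $B$. So the correct points of $S_c$ stay correct, and its wrong points stay beaten by a label in $B$. The points with labels in $B_0$ stay correct throughout.

In the end, every class has lost at most $a/N+2\gamma\le\delta$ in accuracy. Every class outside $B_0$ has error at least $q/(mN)-\gamma=\delta/(16mk)$, so Lemma 4.1 applies with $u=\delta/(8mk)$. At most $m+(m-1)(2L+1)\le2m(L+1)$ parameters have changed. ∎

### 4.3 Proof of Theorem 3.3

By rescaling the input, we may assume $\sigma=5$. Put $d=2t+2$, $k=m-1+2d$ and $\tau=1/100$. Partition $[k]$ into sets $P_1,P_2$, each of size greater than $t$. Fix $\rho$ so that a standard Gaussian in $\mathbb R^{2d+t}$ has norm at most $\rho$ with probability at least $1-\delta/2$.

We choose, in this order, matrices $G_1,\dots,G_L$, a large integer $M$, large integers $p$ and $K$, and a small $\eta>0$. The constants $C$ and $O(1)$ may depend on the data of the theorem and on the $G_l$. They do not depend on $M,p,K,\eta$ or the attack.

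**The matrices.** Let $G_l=[Y_l\ U_l\ V_l]\in\mathbb R^{k\times k}$, with blocks of $m-1$, $d$ and $d$ columns, satisfy the following.

- (G1) The $Lk^2$ entries are algebraically independent over $\mathbb Q$. In particular, all minors are nonzero.
- (G2) For $l<L$ and $v\ne0$, the vector $U_lv$ has more than $t$ negative entries.
- (G3) The matrices are sufficiently close to this model: all entries of the $Y_l$ and of the first column of $U_L$ are $1$; the second column of $U_L$ is $1$ on $P_1$ and $-1$ on $P_2$; all other entries are $0$.

Gale's lemma [20] gives $d+2t+1\le k$ vectors in $\mathbb R^d$ such that every open half-space bounded by a hyperplane through the origin contains at least $t+1$ of them. So (G2) can be met. It is an open condition and is invariant under positive scaling, so it is compatible with (G1) and (G3).

**The hidden layers.** The input is $x=(\xi,w)$, where $\xi\in\mathbb R^{(m-1)\times p}$ and $w=(w^1,w^2)\in\mathbb R^d\times\mathbb R^d$. Superscripts of $w$ are read modulo 2. Let $\bar\xi$ be the vector of row means of $\xi$.

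For $0\le l\le L$, define points of $\mathbb R^{m-1}$ by $y^l_{m-1}=\mathbf e_{m-1}$ and, for $c\le m-2$,
$$y_c^l=M^l\mathbf e_c\quad(l\ne c),\qquad y_c^l=-M^l\mathbf e_c\quad(l=c).$$
For each $l$, the points $y_c^l$ are affinely independent, and so are the points $\mathrm{Relu}(y^l_c)$. Choose invertible rational affine maps $T_l$ with $T_l(\mathrm{Relu}(y_c^{l-1}))=y_c^l$ for all $c\le m-1$. Define
$$z^1=G_1\big(T_1(\bar\xi),\,w^1,\,w^2/K\big),$$
$$z^l=G_l\big(T_l(y),\,Kv',\,v/K\big),\quad\text{where }(y,v,v')=G_{l-1}^{-1}h^{l-1},\quad 2\le l\le L.$$

Let $\hat z^l(x)$ be the affine function obtained by omitting every Relu, with $\hat z^0=x$. Writing $y^l=T_l\circ\cdots\circ T_1(\bar\xi)$, we have
$$\hat z^l=Y_ly^l+U_lw^l+K^{-1}V_lw^{l+1}.\tag{1}$$
The map $(v,v')\mapsto(Kv',v/K)$ is an involution. So, for $K$ large in terms of $M$,
$$\|W_l\cdots W_{i+1}\|\le CK\qquad(1\le i<l\le L).\tag{2}$$

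**The classes.** Let $\mu_c$ be $1$ on row $c$ of $\xi$ and $0$ elsewhere. For $c\le m-2$, put $D_c=N(\mu_c,I)$.

Let $\lambda$ and $s$ be the first two coordinates of $w^L$, and let $\omega$ consist of all input coordinates except $\lambda$. By (G3), for large $p$ we have $\partial_\lambda\hat z_i^L\ge1/2$ and $\|\nabla_\omega\hat z^L_i\|\le2$. So for $|r|\le\tau/2$ there is a unique point $x_r=(\omega,\lambda_r(\omega))$ with
$$\sum_i\mathrm{Relu}(\hat z_i^L(x_r))=\tau+r.$$
The function $\lambda_r$ is 4-Lipschitz, and $|\lambda_r-\lambda_0|\le2|r|$. Draw $\omega$ from its marginal under $N(\mu_{m-1},I)$, and let $D_{m-1}$ and $D_m$ be the laws of $x_{-\eta}$ and $x_\eta$. All classes are 5-concentrated.

Given at most $t$ coordinates of $\xi$, call a Gaussian draw with mean $\mu_c$ *typical* if $\|\bar\xi-\mathbf e_c\|\le p^{-1/4}$ and its noise in $w$ and in these coordinates has norm at most $\rho$. We use the same word for $\omega$, omitting $\lambda$. For large $p$, a draw is typical with probability at least $1-\delta$.

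Put $f_j=\sum_{i\in P_j}\hat z_i^L-\tau$ for $j=1,2$. For typical $\omega$ we have:

- (a) At every $x_r$, $|\lambda|\le\rho+3$ and $\hat z^l>0$ for $l<L$.
- (b) If $s\ge\tau$ then $f_1(x_0)=0$, and if $s\le-\tau$ then $f_2(x_0)=0$.

Indeed, take the model matrices and $y^l=\mathbf e_{m-1}$. Then $\hat z^l=\mathbf 1$ for $l<L$, and $\hat z^L_i=1+\lambda\pm s$. For $s\ge\tau$, the entries of $\hat z^L(x_0)$ are $\tau/|P_1|>0$ on $P_1$ and $\tau/|P_1|-2s<0$ on $P_2$. The case $s\le-\tau$ is symmetric. By compactness, these strict inequalities persist, uniformly in $1/K\in[0,1]$, when the approximation in (G3) is close enough and $p$ is large.

**The output layer.** Let $x$ be within distance $\epsilon$ of a typical sample of class $c\le m-2$. By (1), for large $p$,
$$\hat z^l(x)=Y_ly^l_c+O(1)\qquad(1\le l\le\min\{c,L\}).\tag{3}$$
So, for large $M$, all neurons are active before layer $c$. If $c\le L$, then $h^c=0$, and $h^l=Y_ly_c^l$ for $l>c$.

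Thus $\Sigma=\sum_ih_i^L$ is $0$ if $c=L$. Otherwise it is $M^L$ times the $c$-th column sum of $Y_L$, up to $O(1)$. These column sums are positive and distinct. By (a), $\Sigma=\tau\mp\eta$ on typical samples of the last two classes.

The classes are therefore separated by thresholds $\theta_1<\dots<\theta_{m-1}$ on $\Sigma$, with $\tau$ separating the last two. Give the class in the $j$-th interval the output $\sum_{i<j}(\Sigma-\theta_i)$. This proves part 1 of the theorem, and gives $\mathcal F_m-\mathcal F_{m-1}=\Sigma-\tau$.

**The attack.** Fix $\Theta_a$ as in part 2, with hidden-layer parameters $W_l+\Delta_l$ and $b_l+\beta_l$. Let $Q_l$ be the set of units of layer $l$ that have a changed outgoing weight, and let $Q$ be the disjoint union of $Q_0,\dots,Q_L$. Then $|Q|\le t$. From now on, typicality refers to the coordinates of $\xi$ in $Q_0$. The difference of the last two attacked outputs is
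$$f=a_0+\sum_ia_ih_i^L,\qquad a_i=1\text{ for }i\notin Q_L.$$

Let $\tilde z^l$ be the affine function obtained from the attacked network by omitting every Relu. Then
$$\tilde z^l=\hat z^l+\sum_{i=1}^lW_l\cdots W_{i+1}u^i,\qquad u^i=\Delta_i\tilde z^{i-1}+\beta_i.\tag{4}$$
Each $u^i$ has at most $t$ nonzero entries. By induction, $\tilde z^l-\hat z^l$ is an affine function of the values $\hat z_q$ of the units $q\in Q$ in layers before $l$.

A *pattern* is a tuple $J=(J_1,\dots,J_L)$ of diagonal $0/1$ matrices. Let $f_J$ be the affine function obtained from $f$ by replacing each Relu layer with $J_l$. Put $B_1=[U_1\ \ V_1/K]$ and $B_l=W_l$ for $l\ge2$. Define spaces of row vectors by
$$\mathcal V_L=\mathbb R\mathbf 1+\mathbb R^{Q_L},\qquad\mathcal V_{l-1}=\mathcal V_lJ_lB_l+\mathbb R^{Q_{l-1}}.$$
Here $\mathbb R^{Q_l}$ consists of the vectors supported on $Q_l$, and only the coordinates of $w$ are kept for $l=0$. These spaces have dimension at most $t+1$, and the chain rule gives $\nabla_wf_J\in\mathcal V_0$. They depend on $J$ and $Q$ but not on the sizes of the changes, so only finitely many occur.

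**Lemma 4.4.** *If $\nabla_wf_j\in\mathcal V_0$, then $J_l=I$ for all $l<L$, and the support of $J_L$ contains $P_j$ and is contained in $P_j\cup Q_L$.*

*Proof.* The entries of $G_1,W_2,\dots,W_L$ generate the same field as those of $G_1,\dots,G_L$. So the entries of $B_1,\dots,B_L$ are algebraically independent. Put $\pi_L=\mathbf 1_{P_j}$ and $\pi_{l-1}=\pi_lB_l$. Then $\pi_0=\nabla_wf_j$, and $\pi_l$ has no zero entry for $l<L$.

Suppose that $\pi_{l-1}\in\mathcal V_{l-1}$. Then $(\pi_l-v)B_l$ is supported on $Q_{l-1}$ for some $v\in\mathcal V_lJ_l$. The space $\mathbb R\pi_l+\mathcal V_lJ_l$ has a basis of $r\le t+2$ vectors over the field generated by $B_{l+1},\dots,B_L$. Multiply this basis by $B_l$ and keep $r$ columns outside $Q_{l-1}$. The determinant is a nonzero polynomial in the entries of $B_l$ over that field, so it does not vanish. Hence $\pi_l=v\in\mathcal V_lJ_l$.

For $l<L$, this forces $J_l=I$ and $\pi_l\in\mathcal V_l$, and the argument repeats. It ends with $\mathbf 1_{P_j}\in\mathcal V_LJ_L$. A vector of $\mathcal V_L$ is constant outside $Q_L$, and $|P_j|>t$, so the claim on $J_L$ follows. ∎

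We will use the following consequence of the bound on the Gaussian density: if $Z$ is Gaussian and $P(|Z|\le b)\ge1/C$, then its standard deviation is at most $Cb$.

**Lemma 4.5.** *With probability at least $1/C$, the draw $\omega$ is typical, $f_1(x_0)=0$, and the segment $[x_{-\eta},x_\eta]$ contains a point $x^*$ with $\tilde z^l(x^*)\ge0$ for $1\le l<L$ and $\|\tilde z^L(x^*)\|\le C$.*

*Proof.* Fix $j\in\{1,2\}$. By (b) and the assumed accuracy, the following event has probability at least $0.49-\delta-0.2>1/4$:
$$\omega\text{ is typical},\qquad f_j(x_0)=0,\qquad f(x_{-\eta})<0<f(x_\eta).$$
On this event, there is a subsegment with a constant pattern $J$ in its interior, on which $f=f_J$ is strictly increasing in $\lambda$ and has a zero $x^*$. At $x^*$, the signs prescribed by $J$ hold weakly. One pattern $J$ occurs in this way on an event $\Omega_j$ of probability at least $2^{-kL}/4$. Fix it.

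Put $\kappa=\partial_\lambda f_j/\partial_\lambda f_J$. The affine function $\kappa f_J-f_j$ depends only on $\omega$. On $\Omega_j$, its absolute value is $|f_j(x^*)|\le C\eta$. Therefore
$$\|\kappa\nabla f_J-\nabla f_j\|\le C\eta.\tag{5}$$
There are only finitely many spaces $\mathcal V_0$, so for small $\eta$ this implies $\nabla_wf_j\in\mathcal V_0$, and Lemma 4.4 applies. Let $P_j'$ be the support of $J_L$, and put $\zeta=\tilde z^L-\hat z^L$. Then
$$f_J-f_j=\sum_{i\in Q_L}\big(a_i\mathbf 1_{P'_j}(i)-\mathbf 1_{P_j}(i)\big)\hat z^L_i+\Big[\sum_{i\in P_j'}a_i\zeta_i+a_0+\tau\Big].\tag{6}$$
This has the form $\alpha_0+\sum_{q\in Q}\alpha_q\hat z_q$, and the bracket involves only layers before $L$.

The gradients of $f_j$ and of the $\hat z_q$, $q\in Q$, are linearly independent. To see this, first omit the coordinates of $\xi$ from $Q$. The remaining $w$-gradients are independent by (1) and (G1), since there are at most $t+1$ of them and $P_j\not\subseteq Q_L$. The omitted gradients are distinct unit vectors with zero $w$-part.

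It follows from (5) that $\kappa=1+o(1)$ and $\alpha_q=o(1)$ as $\eta\to0$, uniformly over attacks. Evaluating at $x^*$ gives $\alpha_0=o(1)$.

Now use both values of $j$. For $i\in Q_L$, the index $j$ with $i\in P_j$ gives $a_i=1+o(1)$. The other index then gives $i\notin P_j'$. Hence $P_j'=P_j$ for both $j$.

Take a point $x^*$ belonging to $\Omega_1$. All the $\hat z_q$ are $O(1)$ there, so both brackets in (6) are $o(1)$. Subtracting them gives
$$\sum_{i\in P_1}a_i\zeta_i+\sum_{i\in P_2}a_i(-\zeta_i)=o(1).$$
The pattern at $x^*$ gives $\zeta_i\ge-C$ on $P_1$ and $-\zeta_i\ge-C$ on $P_2$. Since all $a_i$ are near $1$, every $\zeta_i$ is $O(1)$. So $\Omega_1$ is the required event. ∎

**Lemma 4.6.** *Put $\nu_l=1/K$ for $l<L$ and $\nu_L=1$. Then $\|\Delta_l\|+\|\beta_l\|\le C\nu_l$ for all $l\in[L]$.*

*Proof.* We first show by induction that $\|u^l(x^*)\|\le C\nu_l$ at the points of Lemma 4.5. Let $l<L$. By (2), (4) and the earlier bounds,
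$$\tilde z^{l+1}=W_{l+1}u^l+O(1)$$
on the unchanged rows of layer $l+1$.

Let $v$ be the last block of $G_l^{-1}u^l$. Any $k-d$ rows of $[Y_l\ U_l]$ are independent, so its range contains no nonzero vector with at most $t$ nonzero entries. By compactness, $\|v\|\ge\|u^l\|/C$. Moreover, $W_{l+1}u^l$ differs from $KU_{l+1}v$ by at most $\|u^l\|$ times a quantity independent of $K$.

If $l+1<L$, then (G2) and compactness give an unchanged row on which $W_{l+1}u^l\le-K\|u^l\|/C$, whereas $\tilde z^{l+1}\ge0$. If $l+1=L$, any $d$ rows of $U_L$ are independent, so some unchanged row has absolute value at least $K\|u^l\|/C$, whereas $\tilde z^L=O(1)$. In both cases $\|u^l\|\le C/K$. Then (4) gives $\|u^L\|\le C$, and shows that $\tilde z^l(x^*)=O(1)$ for all $l\in[L]$.

We now bound the parameters by a second induction on $l$. Let $\psi=\Delta\cdot\tilde z^{l-1}+\beta$ be one entry of $u^l$. The bounds for earlier layers, with (2) and (4), give $\|\partial_\lambda\tilde z^{l-1}\|\le C$. Choose $\alpha$ so that $\psi-\alpha f_1$ does not depend on $\lambda$. On the event of Lemma 4.5,
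$$|\psi-\alpha f_1|=|\psi(x_0)|\le C\nu_l+C\eta\|\Delta\|.\tag{7}$$
We claim that $\|\nabla(\psi-\alpha f_1)\|\ge\|\Delta\|/C$.

For $l=1$, the gradient is $\Delta-\alpha\nabla f_1$, and its norm is at least $\|\Delta\|-C|\alpha|$. Looking at a coordinate of $w^L$ outside the support of $\Delta$, we see that the norm is also at least $|\alpha|/C$. The claim follows.

For $l\ge2$, differentiate with respect to $w^{l-1}$ only. The result is $\Delta U_{l-1}$ plus a linear combination of the following vectors:

- at most $t$ unit vectors or rows of matrices $U_i,V_i$ with $i<l-1$;
- one of $\mathbf 1_{P_1}U_L$ and $\mathbf 1_{P_1}V_L$.

Together with the rows of $U_{l-1}$ used by $\Delta$, these are at most $2t+1\le d$ vectors, and they are independent by (G1). They come from a finite list determined by the $G_i$. The claim follows again.

Since $\psi-\alpha f_1$ is Gaussian, (7) gives $\|\Delta\|\le C\nu_l+C\eta\|\Delta\|$. So $\|\Delta\|\le C\nu_l$ for small $\eta$. Evaluating $\psi$ at $x^*$ gives $|\beta|\le C\nu_l$. ∎

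*Proof of part 2 of Theorem 3.3.* Let $c\le\min\{L,m-2\}$, and let $x$ be within distance $\epsilon$ of a typical sample of class $c$. The input coordinates in $Q_0$ are $O(1)$. Lemma 4.6 and (2)–(4) give, by induction on $l\le c$,
$$\|u^l(x)\|\le C\nu_lM^{l-1},\qquad\|\tilde z^l(x)-Y_ly_c^l\|\le CM^{l-1}.$$
The entries of $Y_l$ are near $1$. So for large $M$, all entries of $\tilde z^l(x)$ are positive for $1\le l<c$ and negative for $l=c$. Hence the attacked network has $h^c(x)=0$, and its output is the same at all such $x$. This common output gives label $c$, because $A_c(\Theta_a)\ge0.9>\delta$. Therefore $R_c(\Theta_a,\epsilon)\ge1-\delta$. ∎

### 4.4 Proof of Theorem 3.4

Let $X_c=\{x\in\mathbb R^m:x_c\ge1,\ x_j\le0\text{ for }j\ne c\}$. Place $\mu_c$ so deep inside $X_c$ that the $\epsilon$-ball around a sample lies in $X_c$ with probability at least $1-\delta$.

Odd layers have neurons $v_{c,i}$ and even layers have neurons $u_{c,i,j}$, where $i,j\in[2t+1]$. In layer 1, put $v_{c,i}=\mathrm{Relu}(x_c)$. Each later layer is computed from the preceding one by
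$$u_{c,i,j}=\mathrm{Relu}(1-v_{c,j}),\qquad v_{c,i}=\mathrm{Relu}\Big(t+1-\sum_ju_{c,i,j}\Big).$$
The $c$-th output is $v_{c,1}$ if $L$ is odd and $-u_{c,1,1}$ if $L$ is even.

Call $v_{c,i}$ *sound* if it is at least $1$ on $X_c$ and $0$ on the other regions. Without an attack, all these neurons are sound, so all of $X_c$ receives label $c$.

Suppose that an odd layer has at most $t$ unsound neurons. In the next odd layer, $v_{c,i}$ is sound unless its own parameters or those of some $u_{c,i,j}$ were changed. Indeed, the sum defining it is at most $t$ on $X_c$ and at least $t+1$ on the other regions. By induction, under $t$ changes every odd layer has at most $t$ unsound neurons.

Consider the $t+1$ disjoint groups of layers $\{1,2\}$ and $\{4i,4i+1,4i+2\}$, $i\in[t]$. One of them contains no change. All neurons in its odd layer are sound, so its last layer is constant on each $X_c$. The attacked network is therefore constant on each $X_c$, and the theorem follows. ∎

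## 5 Conclusion

On concentrated data, every accurate Relu network admits a sparse attack that nearly preserves accuracy and leaves at most $\min\{L,m-1\}$ classes robust. For $m\ge L+2$, the number of classes that can be defended is exactly $L$.

For $m\le L+1$, our bounds leave this number between $m-2$ and $m-1$. We have also not determined whether $L$ classes can be defended when the original network must be robust on all classes. The example of Theorem 3.3 uses large weights and a large input dimension, and it would be of interest to know whether training can produce similar protection.
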